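# Sample Complexity of Testing the Conditional Kernel Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

*The Conditional Kernel Bures (CKB) metric of Luo and Ren pools all classes into one covariance operator per domain. We determine how many labeled samples are needed to tell whether this metric is zero or at least $\rho$. Suppose that there are at most $K$ classes with unknown frequencies, and that each operator has trace at most $\rho^2/100$ outside its top $d$ eigenvalues. For the Gaussian or Laplacian kernel on Euclidean space, and $\rho$ below an absolute constant, the answer is*

$$\Theta\left(\min\Big\{\frac{d^{2/3}}{\rho^{8/3}},\frac{d^{3/4}}{\rho^{2}}\Big\}+\frac{K+\sqrt{Kd}}{\rho^2\log(2K)}\right),$$

*with absolute constants. Specifically: 1) we prove the lower bound using domains without label shift; 2) we construct a matching test for every kernel bounded by one; 3) we deduce that, for two-valued features without label shift and fixed $\rho$, testing CKB is polynomially harder in $K$ than testing the class-wise MMD.*

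## 1. Introduction

Conditional alignment methods for domain adaptation compare the feature distributions of two domains given the label. One approach computes a discrepancy, such as the Maximum Mean Discrepancy (MMD), separately in each class. Luo and Ren [1] instead take the Bures distance between two conditional covariance operators. They give a closed-form estimator and state a convergence rate for it. Their supplementary material argues that pooling the classes is an advantage when the classes are numerous.

Their rate does not display the number of classes, so it leaves open how large this advantage can be. We study the basic task of distinguishing zero distance from distance at least $\rho$. Any estimator with error below $\rho/2$ solves this task. A lower bound for it therefore limits every possible improvement of the estimator in [1].

Under the assumptions in the abstract, we obtain the following results.

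- **A lower bound that couples classes and dimension.** For fixed $\rho$, every test needs $\Omega(d^{2/3}+(K+\sqrt{Kd})/\log(2K))$ samples. The classes begin to matter at $K\approx d^{1/3}\log^2d$, long before their number approaches the sample size.
- **A matching test.** The bound is attained up to a constant, simultaneously in $K$, $d$ and $\rho$. The test knows neither the class frequencies nor the leading eigenvectors.
- **A separation from class-wise testing.** With two feature values, no label shift and fixed $\rho$, CKB needs $\Theta(K/\log(2K))$ samples. The class-wise MMD needs only $O(K^{2/3})$.

## 2. Related Work

**Bures metrics.** CKB combines the kernel Bures metric [2] with conditional covariance operators [3]. For unconditional distances, Minh [4] gives dimension-dependent estimation bounds, and Castellanos *et al.* [5] give rates under eigenvalue decay. Chen *et al.* [6] study sample-optimal estimation of the Fréchet inception distance. We know of no earlier lower bound for CKB in terms of the number of classes.

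**Distribution testing.** Chan *et al.* [7] settle closeness testing of discrete distributions in total variation. The first term of our formula is the complexity of discrete Hellinger closeness testing [8, 9], and we take its lower bound from [8]. Canonne *et al.* [10] study conditional independence, where the null hypothesis holds class by class. The closest antecedent of our middle term is the price of tolerance found by Canonne, Jain, Kamath and Li [11]. Their null hypothesis permits a small discrepancy, whereas ours requires exact equality.

**Borrowed techniques.** Moment matching, its duality with polynomial approximation, and the resulting logarithmic savings come from discrete functional estimation [12, 13, 14, 15]. Our test uses a Bures $\chi^2$ form as in [16], spectral regularization as in [8, 17], and a two-point version of the leave-one-out argument in [18]. Its operator products are randomized Kaczmarz products [19] with complex step sizes. Our additions are the exact-null construction of Section 5.2 and the use of these products on joint feature–label vectors.

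## 3. Testing the CKB Metric

### 3.1. Preliminary

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $z^{\otimes2}=z\otimes z$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Between operators they refer to the positive semidefinite order.

The labels lie in $\{1,\dots,K\}$. With a strictly positive definite label kernel, the conditional covariance operator is [3]

$$\mathbf R=\mathbf R_{XX|Y}=\sum_yP(Y=y)\operatorname{Cov}(\phi(X)\mid Y=y).$$

The CKB metric is $d_{\rm CKB}=d_{\rm B}(\mathbf R^s,\mathbf R^t)$, where $d_{\rm B}^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\|\sqrt A\sqrt B\|_1$.

**Definition 1** *Consider all pairs of domains such that, for each of $\mathbf R^s$ and $\mathbf R^t$, the eigenvalues after the $d$ largest sum to at most $\rho^2/100$. Let $n^*(K,d,\rho)$ be the least number of i.i.d. labeled samples per domain with which some test distinguishes $d_{\rm CKB}=0$ from $d_{\rm CKB}\ge\rho$, with probability at least $2/3$ on every such pair. The test may depend on $k,K,d,\rho$.*

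### 3.2. Lower Bound

**Definition 2** *The kernel is $d$-separating if there are points $x_0,\dots,x_d$ such that $\varphi_j=\phi(x_j)-\phi(x_0)$ satisfy $\|\sum_{j=1}^dc_j\varphi_j\|^2\ge\frac12\sum_jc_j^2$ for all $c\in\mathbb R^d$.*

The Gaussian and Laplacian kernels on Euclidean space are $d$-separating for every $d$, since distant points have a Gram matrix close to the identity. Put

$$n_{\rm H}=\min\{d^{2/3}\rho^{-8/3},\,d^{3/4}\rho^{-2}\}.$$

**Theorem 1** *There is an absolute constant $\rho_0>0$ such that, for all $K,d\ge1$, all $0<\rho\le\rho_0$ and every $d$-separating kernel,*

$$n^*(K,d,\rho)\gtrsim n_{\rm H}+\frac{K+\sqrt{Kd}}{\rho^2\log(2K)}.$$

*This holds even if $P_Y^s=P_Y^t$ and $X$ takes only the values $x_0,\dots,x_d$.*

### 3.3. An Optimal Empirical Test

A *batch* consists of independent Poisson$(n)$ numbers of samples from the two domains, where $n\ge1$. The test uses four independent batches.

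A *cell* $y$ is one of the $2K$ pairs (domain, class). Its sign $\epsilon_y$ is $+1$ in the source and $-1$ in the target. Its count $N_y$ in a batch is Poisson with mean $\lambda_y$, equal to $n$ times the class probability. Let $\mu_y$ and $V_y$ be the mean and covariance of $\phi(X)$ in the cell, taken to be zero if $\lambda_y=0$. Set

$$C=\sum_y\lambda_yV_y=n(\mathbf R^s+\mathbf R^t),\qquad U=\sum_y\mu_y^{\otimes2},$$

$$L=1+\tfrac1{100}\log K,\quad\beta=e^{4L},\quad r=\min\{2n,\,2d+n\rho^2\},\quad b=c_0\beta\log^2(2r),$$

where $c_0\ge1$ is a large absolute constant. Definition 1 and Weyl's inequalities give $\operatorname{tr}\,C(I+C)^{-1}\le r$.

**Reweighting the classes.** Define

$$\omega(\lambda)=e^{-\lambda}\frac{\sin^2\sqrt{L\lambda}}{L\lambda}=e^{-\lambda}\sum_{l\ge0}a_l\frac{\lambda^l}{l!},\qquad a_l=\frac{2(-4L)^l\,l!}{(2l+2)!}.$$

Then $a_0=1$, and $(2l+1)\binom{2l}l\ge4^l$ gives $|a_l|\le L^l/l!$. Let $g(0)=0$ and $g(l)=l(1-a_{l-1})$, so that $g(1)=0$.

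Form $\lfloor N_y/2\rfloor$ disjoint pairs $(x,x')$ in cell $y$. Let $\hat V_y$ be the average of $z^{\otimes2}$ over these pairs, where $z=(\phi(x)-\phi(x'))/\sqrt2$, and let $\hat V_y=0$ if there is no pair. Put

$$\hat\Delta=\sum_y\epsilon_yg(N_y)\hat V_y,\qquad\hat C=\sum_yg(N_y)\hat V_y.$$

With $G_y=\mathbb Eg(N_y)$, their means are $\Delta=\sum_y\epsilon_yG_yV_y$ and $\tilde C=\sum_yG_yV_y$.

**Proposition 1**

*(a) $\lambda_y(1-e^{-\lambda_y})\le G_y\le\lambda_y$ and $\lambda_y-G_y\le e^{-\lambda_y}/L$.*

*(b) There is a finite measure $\zeta$ on $\{\|z\|^2\le2\}$ such that $\operatorname{Var}\operatorname{tr}(X\hat\Delta)\lesssim\int\langle z,Xz\rangle^2d\zeta$ for every bounded $X$. Its second moment is $Z=\tilde C+Z'$, where $0\preceq Z'\preceq b\tilde C$ and $\operatorname{tr}Z'\le2bK$.*

*(c) With probability at least $0.99$, the operator $\Gamma=I+\hat C/b$ satisfies*

$$\tfrac12(I+\tilde C/b)\preceq\Gamma\preceq\tfrac32(I+\tilde C/b).\tag{1}$$

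**The pilot batch.** Compute $\Gamma$ from the first batch, and answer arbitrarily unless $\Gamma\succeq I/2$. For its samples let $\xi_i=(\phi(X_i),e_{y_i})\in\mathcal H\oplus\mathbb R^{2K}$, where $y_i$ is the cell. Writing $[\cdot]_{\mathcal H}$ for the upper left block, define

$$\Omega=I+\sum_i\xi_i^{\otimes2},\qquad\Theta=[\Omega^{-1}]_{\mathcal H},\qquad S=(\Gamma+\Theta^{-1})^{-1/2}.$$

Thus $S^2\preceq\Theta\preceq I$ and $S^2\preceq\Gamma^{-1}$. Call a cell *rare* if its pilot count is at most $h=\lceil\log_2(2K)\rceil$, and put $C_0=\sum_{y\text{ rare}}\lambda_yV_y$.

**Filtering the rare classes.** Take the samples of the second batch that fall in rare cells, in uniformly random order. For complex $t$, let

$$w_i=\tfrac12(S\phi(X_i),e_{y_i}),\qquad P_t=\prod_i(I-t\,w_i^{\otimes2}).$$

Define a complex measure $\nu$ on the disc $|1-t|\le1$ by

$$\int f\,d\nu=\frac1{1+L/3}\int_0^{2\pi}\!\!\int_0^1(1-e^{i\alpha})\Big(\sum_la_le^{-il\alpha}\Big)f\big(s(1-e^{i\alpha})\big)\,ds\,\frac{d\alpha}{2\pi}.$$

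Let $\hat F$ be the symmetrized real part of $[\int P_t\,d\nu(t)]_{\mathcal H}$, and let $\hat W=S\hat FS$.

**Proposition 2** *Condition on a pilot batch with $\Gamma\succeq I/2$, and let $W=\mathbb E\hat W$.*

*(a) $W$ is positive and invertible, and $I+LC_0\lesssim W^{-1}\lesssim\Gamma+\Theta^{-1}+LC_0+U$.*

*(b) For every self-adjoint trace-class $Q$,*

$$\|\hat F\|^2\lesssim b,\qquad\mathbb E\|\hat F-I\|_2^2\lesssim b\sum_{y\text{ rare}}\lambda_y,\qquad\operatorname{Var}\operatorname{tr}(Q\hat F)\lesssim b\|Q\|_2^2.$$

**The statistic.** Compute copies $\hat\Delta_1,\hat\Delta_2$ of $\hat\Delta$ from the last two batches. With $\mathcal J(X)=\int_0^\infty e^{-t\Gamma}Xe^{-t\Gamma}dt$, put

$$T=\operatorname{tr}(\hat\Delta_1\hat W\hat\Delta_2\Gamma^{-1})+\frac1{bL}\operatorname{tr}\big(\hat\Delta_1\mathcal J(\hat\Delta_2)\big),\qquad\eta=\frac K{L^2}+\sqrt r.\tag{2}$$

The test rejects $d_{\rm CKB}=0$ when $T$ exceeds a large absolute multiple of $\eta$. The statistic depends on the features only through their Gram matrix.

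**Theorem 2** *For every kernel as in Section 3.1, all $K,d\ge1$ and all $0<\rho\le1$,*

$$n^*(K,d,\rho)\lesssim n_{\rm H}+\frac{K+\sqrt{Kd}}{\rho^2\log(2K)}.$$

## 4. Discussions

**Why do a few classes cost so much?**

The intuition is that the variance of a class with probability below $1/(n\log K)$ cannot be recovered. Together, such classes hide a trace of about $K/(n\log K)$, which can exactly cancel a discrepancy in the frequent classes. A test must tolerate that discrepancy. The trade-off in [11] then suggests $n\gtrsim Kd/(n\log^2K)$ for fixed $\rho$. For example, our theorems give $n^*\asymp d^{3/4}/\log d$ when $K\asymp\sqrt d$, against $d^{2/3}$ for one class.

**Relation to the class-wise MMD.**

**Connection:** Suppose that $X\in\{x_0,x_1\}$ and that both domains have class probabilities $\pi_y$. Both CKB and the class-wise MMD $\sum_y\pi_y\|\mu_y^s-\mu_y^t\|$ vanish when the conditional distributions agree.

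**Difference:** Here the class-wise MMD equals $\|\varphi_1\|$ times the total variation distance between two distributions on $2K$ points. For fixed $\rho$, it can be tested with $O(K^{2/3})$ samples [7]. CKB needs $\Theta(K/\log(2K))$ by our theorems with $d=1$. Its null hypothesis is larger, since variances in different classes can cancel. This does not conflict with Theorem 1 of [1], whose Gaussian assumption fails for these distributions.

**About the assumptions and limitations.**

The bounds are worst-case over class frequencies, and the hard instances contain many rare classes. We do not claim that the $K$-dependent lower bound holds for balanced classes, or that it limits classification accuracy. The test needs labels in both domains. Its constants are too large for practical use as stated.

## 5. Proofs

### 5.1. Preliminary: Operators, Poisson Processes and Polynomials

**Lemma 1 ([20, 21, 22])** *Let $A,B$ be positive and trace class.*

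*(a) $d_{\rm B}$ is a metric, $d_{\rm B}(A,B)=\inf\{\|X-Y\|_2:XX^*=A,\ YY^*=B\}$, and $d_{\rm B}^2(A,B)\le\|A-B\|_1$.*

*(b) In finite dimension, $d_{\rm B}^2(A,B)=\sum_j(\sqrt{A_{jj}}-\sqrt{B_{jj}})^2$ in some orthonormal basis.*

**Corollary 1** *Let $A=\sum A_{ij}\varphi_i\otimes\varphi_j$ and $B=\sum B_{ij}\varphi_i\otimes\varphi_j$ be positive and not both zero, with $\varphi_j$ as in Definition 2. Then*

$$d_{\rm B}^2(A,B)\ge\frac12\sum_j\big(\sqrt{A_{jj}}-\sqrt{B_{jj}}\big)^2\ge\frac{(\sum_j|A_{jj}-B_{jj}|)^2}{4\sum_j(A_{jj}+B_{jj})}.$$

**Proof** Let $M$ send $\varphi_j$ to $e_j$ and vanish on the orthogonal complement of their span, so $\|M\|\le\sqrt2$. For factors $X,Y$ as in Lemma 1(a), the $j$-th rows of $MX$ and $MY$ have norms $\sqrt{A_{jj}}$ and $\sqrt{B_{jj}}$. This gives the first inequality. The second is Cauchy–Schwarz. ∎

**Lemma 2 ([23])** *For a fixed symmetric matrix $H$ and independent symmetric random matrices $Y_i$ with $\mathbb Ee^{Y_i}$ finite,*

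$$\mathbb E\operatorname{tr}\exp\Big(H+\sum Y_i\Big)\le\operatorname{tr}\exp\Big(H+\sum\log\mathbb Ee^{Y_i}\Big).$$

**Lemma 3 ([24], Mecke formula and Poincaré inequality)** *Let $\mathcal P=\sum_i\delta_{\xi_i}$ be a Poisson process with finite intensity $\Lambda$. For nonnegative $f$,*

$$\mathbb E\sum_{i\ne j}f(\xi_i,\xi_j,\mathcal P)=\mathbb E\iint f(\xi,\xi',\mathcal P+\delta_\xi+\delta_{\xi'})\,d\Lambda\,d\Lambda.$$

*For bounded complex $f$, we have $\mathbb E|f-\mathbb Ef|^2\le\mathbb E\sum_i|f(\mathcal P)-f(\mathcal P-\delta_{\xi_i})|^2$.*

**Lemma 4 ([25], Bernstein)** *A polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|z|+|z^2-1|^{1/2})^J$ at every $z\in\mathbb C$.*

### 5.2. Proof of Theorem 1

We first construct measures with matching moments. Write $\theta=(p,q,u,v)\in[0,\infty)^4$ and $|\theta|=p+q+u+v$. With $0/0=0$, consider

$$\mathcal N=\Big\{\theta:q=p+\frac{uv}{u+v}\Big\},\qquad\mathcal N_J=\mathcal N\cap\{|\theta|\le J^2\}.$$

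The closed cone $\mathcal N$ will encode the null hypothesis. The points $(p,q,0,0)$ with $p\ne q$ lie outside it, but they lie in its Zariski closure. The next lemma makes this quantitative.

Let $[p,q]$ be the point mass at $(p,q,0,0)$. For $\tau\in\{1,2\}$ define probability measures by

$$\begin{aligned}\tau=1:&\quad\alpha_0=[0,0],&&\alpha_1=[\delta,0];\\\tau=2:&\quad\alpha_0=\tfrac12([0,0]+[\delta,\delta]),&&\alpha_1=\tfrac12([\delta,0]+[0,\delta]).\end{aligned}$$

**Lemma 5** *Let $J\ge2$ be an integer, and let $\delta>0$ be below an absolute constant. There is a signed measure $\sigma$ on $\mathcal N_J$ with $\int(1+|\theta|)\,d|\sigma|\lesssim\delta^\tau$ that agrees with $\alpha_1-\alpha_0$ on all polynomials of degree at most $J$.*

**Proof** Let $\psi$ be such a polynomial with $|\psi|\le1+|\theta|$ on $\mathcal N_J$. Denote its homogeneous parts by $\psi_l$.

Fix $\theta\in\mathcal N$ with $|\theta|=1$. The polynomial $(\psi(t\theta)-\psi(0))/t$ is bounded by $3$ on $[1,J^2]$. The increasing affine map of this interval onto $[-1,1]$ sends the disc $|t|\le1$ to within $4/(J^2-1)$ of $-1$. By Lemma 4, the polynomial is bounded on the disc by $3(1+O(1/J))^J=O(1)$. Cauchy's estimate and homogeneity give $|\psi_l(\theta)|\lesssim|\theta|^l$ on all of $\mathcal N$, for $l\ge1$.

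Now let

$$\vartheta(p,x,s)=\big(p,\ p+xs,\ x(1+s),\ xs(1+s)\big).$$

This maps $[0,1]^3$ into $\mathcal N\cap\{|\theta|\le7\}$. The polynomial $\psi_l\circ\vartheta$ has degree at most $2l$ in each variable. Applying Lemma 4 to one variable at a time bounds it by $c_1^l$ on $[-1,1]^3$, with $c_1$ absolute. Since $\vartheta(p,p-q,-1)=(p,q,0,0)$, we get

$$|\psi_l(p,q,0,0)|\le c_1^l\qquad(p,q\in[0,1],\ l\ge1).$$

The measure $\alpha_1-\alpha_0$ annihilates polynomials of degree below $\tau$. For $\delta\le1/(2c_1)$, it follows that

$$\Big|\int\psi\,d(\alpha_1-\alpha_0)\Big|\le2\sum_{l\ge\tau}(c_1\delta)^l\lesssim\delta^\tau.$$

By scaling, this functional vanishes on polynomials that vanish on $\mathcal N_J$. It is therefore well defined on their restrictions, with norm $O(\delta^\tau)$ for the norm $\sup_{\mathcal N_J}|\psi|/(1+|\theta|)$. The Hahn–Banach and Riesz theorems give $\sigma$. ∎

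We can now prove the theorem.

**Proof** *Step 1: the term $n_{\rm H}$.* By [8], distinguishing $p=q$ from $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\ge32\rho^2$ for distributions on $d$ symbols takes $\Omega(n_{\rm H})$ samples, for $d$ above and $\rho$ below absolute constants.

Use one class, with source law $\frac34\delta_{x_0}+\frac14\sum p_j\delta_{x_j}$ and the analogous target law for $q$. The diagonal coefficients of $\mathbf R^s$ are $\frac{p_j}4(1-\frac{p_j}4)$. The derivative of $s\sqrt{1-s^2}$ is at least $1/2$ on $[0,1/2]$. Corollary 1 therefore gives $d_{\rm CKB}^2\ge\frac1{32}\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and the bound transfers.

For bounded $d$, compare $\delta_{x_0}$ with $(1-4\rho^2)\delta_{x_0}+4\rho^2\delta_{x_1}$. This gives $n^*\gtrsim\rho^{-2}\asymp n_{\rm H}$. If $K<4$, the remaining term is $O(n_{\rm H})$, so assume $K\ge4$.

*Step 2: the priors.* Let $J=\lceil\log_2K\rceil$ and $\gamma=1/(120J)$, and let $c>0$ be a small absolute constant. We use $M$ independent *units*, with unit $i$ attached to a point $x_{j(i)}$.

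- If $d<K$, take $\tau=1$, $M=K$, $\delta=c$ and $j(i)=1$.
- If $d\ge K$, take $\tau=2$, $M=d$, $\delta=c\sqrt{K/d}$ and $j(i)=i$.

In both cases $M\delta^\tau\le cK$ and $M\delta=c\sqrt{K\max\{K,d\}}$.

Take $\sigma=\sigma_+-\sigma_-$ from Lemma 5. The two parts have equal mass, since $\sigma$ annihilates constants. Let $\mathsf Q_0$ and $\mathsf Q_1$ be the normalizations of $\alpha_0+\sigma_+$ and $\alpha_1+\sigma_-$. They have the same moments up to degree $J$, and $\mathsf Q_0$ is supported on $\mathcal N$.

Draw $\theta_1,\dots,\theta_M$ independently from either prior. For small $c$, Markov's inequality shows that with probability at least $0.98$,

$$\text{at most }K/2\text{ units come from }\sigma_\pm,\qquad\sum_i|\theta_i|\lesssim M\delta.\tag{3}$$

*Step 3: the domains.* Each unit contributes $\gamma$ times the following masses. Each entry lists the mass at $x_{j(i)}$, then the mass at $x_0$.

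| Class | Source | Target |
|---|---|---|
| shared class 1 | $(2p,\ 2p+4q)$ | $(2q,\ 4p+2q)$ |
| shared class 2 | $(q,\ p)$ | $(p,\ q)$ |
| private class of unit $i$ | $(u,\ v)$ | $(0,\ u+v)$ |

In both domains, add masses $4n_0$ and $n_0$ at $x_0$ to classes 1 and 2. The number $n_0$ is chosen below.

On (3), at most $K/2\le K-2$ private classes are nonempty. Give them uniformly random distinct labels in $\{3,\dots,K\}$. Every class has the same mass in both domains. Dividing by the common total mass $\Lambda$ therefore gives two distributions without label shift.

A class of total mass $m$, with mass $m_j$ at $x_j$, contributes

$$\sum_{j\ge1}m_j\varphi_j^{\otimes2}-\frac1m\Big(\sum_{j\ge1}m_j\varphi_j\Big)^{\otimes2}$$

to $\Lambda\mathbf R$. Class 1 has exactly four times the mass of class 2. Hence the subtracted terms of these two classes have the same sum in both domains, and

$$\Lambda(\mathbf R^s-\mathbf R^t)=\gamma\sum_i\Big(p_i-q_i+\frac{u_iv_i}{u_i+v_i}\Big)\varphi_{j(i)}^{\otimes2}.\tag{4}$$

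Under $\mathsf Q_0$, every coefficient vanishes, so $d_{\rm CKB}=0$ exactly.

Under $\mathsf Q_1$, units from $\sigma_-$ contribute zero. On (3), at least $M/2$ units come from $\alpha_1$. Each contributes $\pm\gamma\delta$, with the same sign if $\tau=1$ and in distinct coordinates if $\tau=2$.

Put $w=\gamma M\delta$. The absolute diagonal coefficients of (4) then sum to at least $w/2$. Those of $\Lambda(\mathbf R^s+\mathbf R^t)$ sum to at most $3\gamma\sum|\theta_i|\lesssim w$. Corollary 1 yields

$$d_{\rm CKB}^2\ge c_2w/\Lambda,\qquad 5n_0\le\Lambda\le5n_0+O(w),$$

with $c_2>0$ absolute. Set $n_0=c_2w/(10\rho^2)$. For small $\rho_0$ we have $\Lambda\le10n_0$, and thus $d_{\rm CKB}\ge\rho$.

*Step 4: indistinguishability.* Draw Poisson samples with the unnormalized masses as intensities, and also reveal the unit of each sample. One unit produces independent Poisson counts whose means $m_a(\theta)$ are linear in $\theta$ and sum to at most $10\gamma|\theta|$. Their joint law is the convolution exponential of $\sum_am_a(\theta)(\delta_{e_a}-\delta_0)$.

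The term of degree $l$ in $\theta$ has $\ell_1$ norm at most $(20\gamma|\theta|)^l/l!$. For $l>J$, this is at most $(|\theta|/(2J^2))^l$. When $|\theta|\le J^2$, the terms beyond degree $J$ therefore sum to at most $2^{-J}(|\theta|/J^2)^{J+1}$.

Integrate against $\alpha_1-\alpha_0-\sigma$. The terms up to degree $J$ cancel, and the rest contribute $O(2^{-J}\delta^\tau)$. Over all units, the total variation distance between the two experiments is $O(2^{-J}M\delta^\tau)=O(c)$. We choose $c$ to make it less than $0.1$.

Suppose that a test succeeds with at most $n_0$ samples per domain. Since $w\gtrsim1$, a small $\rho_0$ makes $n_0$ large, so both Poisson samples are large enough with probability at least $0.99$. Order them randomly, give random distinct labels to the observed private classes, and run the test. On (3), this reproduces sampling from Step 3.

The error under each prior is at most $1/3+0.03$. This forces total variation above $1/4$, a contradiction. Hence

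$$n^*>n_0\asymp\frac{K+\sqrt{Kd}}{\rho^2\log K}.\qquad∎$$

### 5.3. Proof of Proposition 1

**Proof** We drop the cell index where possible.

(a) We have $G=\lambda(1-\omega(\lambda))$ and $0\le\omega(\lambda)\le e^{-\lambda}\min\{1,1/(L\lambda)\}$. This proves (a), and also $G\ge\frac12\min\{\lambda,\lambda^2\}$.

(b) For $l\ge1$,

$$|g(l)-l|\le\frac{(2L)^{l-1}}{(l-1)!}\le\sqrt\beta.\tag{5}$$

Let $N'=N\mathbf 1_{N\ge2}$. Then $\mathbb EN'\le G$ and $\mathbb P(N\ge2)\le\min\{G,1\}$. Also $\operatorname{Var}N'\le\min\{2\lambda^2,2\lambda+2\}\lesssim G$. Thus (5) gives

$$\mathbb E\Big[\frac{g(N)^2}{\lfloor N/2\rfloor};N\ge2\Big]+\operatorname{Var}g(N)\lesssim G+\beta\min\{G,1\}.$$

By the law of total variance, the variance of the cell's contribution is at most the left side times $\mathbb E\langle z,Xz\rangle^2$. The cells are independent. Take $\zeta$ to be the sum of their laws of $z$, weighted by $G_y+\beta\min\{G_y,1\}$. The claims on $Z'$ follow from $\beta\le b$ and $\operatorname{tr}V_y\le1$.

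(c) We first need a scalar bound. If $\psi$ is $\ell$-Lipschitz, $\psi(0)=\psi(1)$ and $0\le v\ell\le1$, then

$$\log\mathbb Ee^{v\psi(N)}\le v\,\mathbb E\psi(N)+O(v^2\ell^2G).\tag{6}$$

Indeed, let $u=v\ell$, and let $D$ be the difference of two independent copies of $(N-1)_+$. Symmetrization bounds the centered exponential moment by $\mathbb E\cosh(uD)$. This is at most $\exp(2\lambda(\cosh u-1))$, which suffices for $\lambda\ge1$. For $\lambda\le1$, it is at most $1+2u^2(\mathbb Ee^{(N-1)_+}-1)=1+O(u^2\lambda^2)$.

Let a bar denote conjugation by $(bI+\tilde C)^{-1/2}$. Then $\|\bar V_y\|\le1/b$, and $B=\sum G_y\bar V_y$ satisfies $B\preceq I$ and $\operatorname{tr}B\le r$. Put $X=\overline{\hat C-\tilde C}$. We must show $\|X\|\le1/2$. By compressing to increasing finite-dimensional subspaces, we may assume that the barred operators are matrices.

Take $s=\pm c\sqrt{b/\beta}$ with $c\le1/8$ a small absolute constant. By (5), each pair has weight at most $4\sqrt\beta$ in absolute value. Given the counts, its contribution $Y$ to $s(X+B)$ satisfies $\|Y\|\le1$ and $\mathbb EY^2\preceq32c^2\bar V_y$. Since $\log\mathbb Ee^Y\preceq\mathbb EY+\mathbb EY^2$, Lemma 2 gives

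$$\mathbb E\operatorname{tr}e^{sX}\le\mathbb E\operatorname{tr}\exp\Big(-sB+\sum_y\psi(N_y)\bar V_y\Big),\qquad\psi(l)=sg(l)+32c^2\lfloor l/2\rfloor.$$

The function $\psi$ is $7c\sqrt b$-Lipschitz. Applying (6) to the eigenvalues of $\bar V_y$ gives, for small $c$,

$$\log\mathbb Ee^{\psi(N_y)\bar V_y}\preceq(s+O(c^2))G_y\bar V_y\preceq(s+1)G_y\bar V_y.$$

A second use of Lemma 2 yields $\mathbb E\operatorname{tr}e^{sX}\le\operatorname{tr}e^B$. Averaging over the two signs gives $\mathbb E\operatorname{tr}(\cosh(sX)-I)\le2r$. Therefore

$$\mathbb P(\|X\|>1/2)\le\frac{2r}{\cosh(s/2)-1}\le0.01$$

when $c_0$ is large. ∎

### 5.4. Proof of Proposition 2

We use the Schur complement identity. For bounded $A\succeq I$ on $\mathcal H\oplus\mathbb R^{2K}$,

$$\big\langle f,([A^{-1}]_{\mathcal H})^{-1}f\big\rangle=\min_{c\in\mathbb R^{2K}}\langle(f,c),A(f,c)\rangle.\tag{7}$$

**Proof** (a) Integrating first in $s$, and then expanding in powers of $e^{i\alpha}$, gives

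$$\int e^{-t\lambda}d\nu(t)=\frac{1-\omega(\lambda)}{(1+L/3)\lambda}\asymp\frac1{1+L\lambda}\qquad(\lambda>0).$$

Here we used $1-\omega(\lambda)\asymp\min\{1,L\lambda\}$. Letting $\lambda\to0$ shows that $\nu$ has total mass $1$. Its total variation satisfies $\|\nu\|\le2\sum|a_l|\le2e^L$, so $\|\nu\|^2\lesssim b$.

Let $M_0=\mathbb E\sum w_i^{\otimes2}$. Given their Poisson number, the $w_i$ are i.i.d., and hence $\mathbb EP_t=e^{-tM_0}$. It follows that $\mathbb E\hat F\asymp[(I+LM_0)^{-1}]_{\mathcal H}$. Moreover,

$$\langle(f,c),M_0(f,c)\rangle=\frac14\langle Sf,C_0Sf\rangle+\frac14\sum_{y\text{ rare}}\lambda_y(\langle Sf,\mu_y\rangle+c_y)^2.$$

In (7), drop the terms involving $c$ for a lower bound, and choose $c_y=-\langle Sf,\mu_y\rangle$ for an upper bound. This gives

$$I+LSC_0S\lesssim(\mathbb E\hat F)^{-1}\lesssim I+LSC_0S+SUS.$$

Conjugating by $S^{-1}$ proves (a).

(b) On the disc, $|t|^2\le2\operatorname{Re}t$. Since $\|w_i\|^2\le1/2$, each factor of $P_t$ is a contraction, and

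$$\|X(I-tw_i^{\otimes2})\|_2^2\le\|X\|_2^2-\tfrac12|t|^2\|Xw_i\|^2\tag{8}$$

for every Hilbert–Schmidt $X$. In particular $\|P_t\|\le1$. Also $P_t-I$ has norm at most $2$ and rank at most the number of factors. Integrating against $\nu$ proves the first two bounds.

For the third, generate the random order by independent uniform marks, and extend $Q$ by zero. Let $P_{<i}$ be the product of the factors before the $i$-th. Deleting that factor changes $\operatorname{tr}(QP_t)$ by a number whose squared modulus is at most $\frac12|t|^2\|QP_{<i}w_i\|^2$. By (8), these bounds telescope to at most $\|Q\|_2^2$. Lemma 3 gives $\operatorname{Var}\operatorname{tr}(QP_t)\le\|Q\|_2^2$, and Minkowski's inequality finishes the proof. ∎

### 5.5. Proof of Theorem 2

One more lemma controls the pilot batch.

**Lemma 6** *We have $\mathbb E\Theta^{-1}\preceq I+C+U$ and $\mathbb E\|C^{1/2}\Theta C^{1/2}\|_2^2\lesssim r+K$.*

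**Proof** The first claim follows from (7) with $c_y=-\langle f,\mu_y\rangle$.

Let $\Lambda$ be the intensity of the $\xi_i$. Its second moment is

$$M=(C\oplus0)+\sum_y\lambda_y(\mu_y,e_y)^{\otimes2}.$$

Thus $M\succeq C\oplus0$ and $\operatorname{tr}M(I+M)^{-1}\le r+2K$.

For two further vectors $\xi,\xi'$, let $J$ be their Gram matrix with respect to $\Omega^{-1}$. After both are added to $\Omega$, this matrix becomes $I-(I+J)^{-1}$. Its off-diagonal entry is $J_{12}/\det(I+J)$, and $\det(I+J)\le9$. Lemma 3 gives

$$\mathbb E\|C^{1/2}\Theta C^{1/2}\|_2^2\le\mathbb E\iint\langle\xi,\Omega^{-1}\xi'\rangle^2d\Lambda\,d\Lambda\le81\,\mathbb E\sum_{i\ne j}\langle\xi_i,\Omega^{-1}\xi_j\rangle^2.$$

The last sum is at most $\|I-\Omega^{-1}\|_2^2\le\operatorname{tr}(I-\Omega^{-1})$. By operator convexity of the inverse, its mean is at most $\operatorname{tr}M(I+M)^{-1}$. ∎

We can now prove the theorem.

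**Proof** Put $x=n\rho^2$, and suppose that

$$x\ge c_*\Big(\rho^2n_{\rm H}+\frac{K+\sqrt{Kd}}L\Big).\tag{9}$$

The large absolute constant $c_*$ is chosen last, and no implied constant below depends on it.

*Step 1: a good pilot.* For Poisson $N$ with mean $\lambda$,

$$\lambda\,\mathbb P(N\le h)=\mathbb E[N;N\le h+1]\le h+1,\qquad e^{-\lambda}\,\mathbb P(N>h)\le2^{-h}.$$

The second bound uses $\mathbb E2^N=e^\lambda$. By Proposition 1(c), Lemma 6 and Markov's inequality, with probability at least $0.96$ both (1) and

$$\|SCS\|_2^2\lesssim r+K,\qquad\sum_{y\text{ rare}}\lambda_y\lesssim bK,\qquad\sum_{y\text{ not rare}}e^{-\lambda_y}\lesssim1\tag{10}$$

hold. Condition on such a pilot. The mean of $T$ is $m=m_1+m_2$, where

$$m_1=\operatorname{tr}(\Delta W\Delta\Gamma^{-1})\ge0,\qquad m_2=\frac{\operatorname{tr}(\Delta\mathcal J(\Delta))}{bL}\ge0.$$

In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i\ge1/2$, the map $\mathcal J$ divides entry $(i,j)$ by $\gamma_i+\gamma_j$. Put $D=\Gamma^{-1/2}\Delta\Gamma^{-1/2}$. Since $\pm\Delta\preceq\tilde C\preceq2b\Gamma$ and $\mathcal J$ preserves order,

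$$\|D\|\le2b,\qquad\|\mathcal J(\Delta)\|\le b,\qquad Z\preceq4b^2\Gamma,\qquad\|D\|_2^2\le4b^2m.\tag{11}$$

The last bound uses $1/(\gamma_i\gamma_j)\le4/(\gamma_i+\gamma_j)$ and $L\le b$.

*Step 2: the variance.* Write $\hat\Delta_j=\Delta+\Xi_j$ and expand (2). There are three kinds of random terms.

For the terms containing both $\Xi_1$ and $\Xi_2$, condition on $\hat F$ and apply Proposition 1(b) twice. Since $|\langle z',\Gamma^{-1}z\rangle|\le4$, the first part of (2) contributes at most a constant times

$$\mathbb E\|Z^{1/2}S\hat FSZ^{1/2}\|_2^2\le2\|SZS\|_2^2+2\|SZS\|^2\,\mathbb E\|\hat F-I\|_2^2\lesssim r+b^6K.$$

Here we used (10), (11), Proposition 2(b) and $\|SZ'S\|_2^2\le\|SZ'S\|\operatorname{tr}Z'\lesssim b^3K$.

For the second part, $f(t)=\langle z,e^{-t\Gamma}z'\rangle^2$ lies in $[0,4]$. Hence $(\int f)^2=2\int f(t)\int_0^tf\le8\int tf(t)\,dt$. The contribution is at most a constant times

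$$\frac1{b^2}\sum_{i,j}\frac{Z_{ij}^2}{(\gamma_i+\gamma_j)^2}\le\frac1{b^2}\|\Gamma^{-1/2}Z\Gamma^{-1/2}\|_2^2\lesssim\|\tilde C(bI+\tilde C)^{-1}\|_2^2+bK\le r+bK.$$

For the terms containing one $\Xi_j$, Proposition 1(b) gives $\operatorname{Var}\operatorname{tr}(X\Xi_j)\lesssim\|XZ^{1/2}\|_2^2$. Up to transposition, two operators $X$ occur. Since $\|S\Gamma^{1/2}\|\le1$, they satisfy

$$\|\hat W\Delta\Gamma^{-1}Z^{1/2}\|_2^2\lesssim b^3\|D\|_2^2\lesssim b^5m,$$

$$\frac{\|\mathcal J(\Delta)Z^{1/2}\|_2^2}{b^2L^2}\le\frac{4\operatorname{tr}(\Gamma\mathcal J(\Delta)^2)}{L^2}\le2bm.$$

The remaining random term is $\operatorname{tr}(Q\hat F)$, with $Q=S\Delta\Gamma^{-1}\Delta S$. We have $\|Q\|_2\le\|D\|\|D\|_2$, so its variance is $O(b^5m)$ by Proposition 2(b).

Altogether, $\operatorname{Var}T\lesssim r+b^6(K+m)$. Now $K\lesssim\eta^{5/4}$ and $b^6\lesssim K^{6/25}\log^{12}(2r)\lesssim\eta^{1/2}$. Therefore

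$$\operatorname{Var}T\lesssim\eta^2+\eta m.\tag{12}$$

*Step 3: the null mean.* If $\mathbf R^s=\mathbf R^t$, then $\Delta=-\sum_y\epsilon_y(\lambda_y-G_y)V_y$. Thus $\|\Delta\|_1\le2K/L$, and (11) gives $m_2\le2K/L^2$.

Next, $m_1\le2\|W^{1/2}\Delta\|_2^2$. Split $\Delta$, by domain and rarity, into a signed sum of four positive operators $E$. A rare part has $E\preceq C_0$ and $\operatorname{tr}E\le K/L$. Proposition 2(a) then gives

$$\|W^{1/2}E\|_2^2\le\|W^{1/2}EW^{1/2}\|\operatorname{tr}E\lesssim K/L^2.$$

The other parts have trace $O(1)$ by (10), and $\|W\|\lesssim1$. Hence $m\lesssim\eta$.

*Step 4: the alternative mean.* Suppose that $d_{\rm CKB}\ge\rho$. Let $\tilde A,\tilde B$ be the source and target parts of $\tilde C$. Let $P$ project onto the span of the top $d$ eigenvectors of $\mathbf R^s$ and those of $\mathbf R^t$.

By Lemma 1(a), compressing either $n\mathbf R^s$ or $n\mathbf R^t$ by $P$ moves it by at most $\sqrt x/10$ in $d_{\rm B}$. Replacing the compression by $P\tilde AP$ or $P\tilde BP$ moves it by at most $\sqrt{K/L}\le\sqrt x/10$. Therefore $d_{\rm B}^2(P\tilde AP,P\tilde BP)\ge x/3$.

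Take the basis of the range of $P$ given by Lemma 1(b). Let $H$ be diagonal in this basis with entries $(\tilde A_{jj}-\tilde B_{jj})/(\tilde A_{jj}+\tilde B_{jj})$, where $0/0=0$, and let $H$ vanish on the orthogonal complement. Then $\|H\|\le1$, $\operatorname{tr}H^2\le2d$, and

$$\kappa:=\operatorname{tr}(H\Delta)=\operatorname{tr}(H^2\tilde C)\ge x/3.$$

Let $\Pi$ be the spectral projection of $\tilde C$ for $[0,b]$. Put $H_0=\Pi H\Pi$ and $H_1=H-H_0$. These operators do not depend on the samples.

In an eigenbasis of $\tilde C$, with eigenvalues $s_i$, the operator $H_1$ keeps only entries of $H$ with $\max\{s_i,s_j\}>b$. Thus (1) gives

$$\operatorname{tr}(\Gamma H_1^2)\le\frac3{4b}\sum_{i,j}(2b+s_i+s_j)(H_1)_{ij}^2\le\frac{9\kappa}{2b}.$$

By Cauchy–Schwarz,

$$[\operatorname{tr}(H_1\Delta)]^2\le2\operatorname{tr}(\Gamma H_1^2)\operatorname{tr}(\Delta\mathcal J(\Delta))\le9L\kappa m_2.\tag{13}$$

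Also $\operatorname{tr}(H_0^2\tilde C)\le\kappa$, so $\operatorname{tr}(H_0^2C)\le\kappa+2K/L$, while $\operatorname{tr}(H_0^2U)\le2K$. Outside a further set of pilots of probability $0.01$, Lemma 6 gives $\operatorname{tr}(H_0^2\Theta^{-1})\lesssim d+K+\kappa$. Proposition 2(a) then yields $\operatorname{tr}(H_0^2W^{-1})\lesssim d+K+L\kappa$. Since $\Pi\preceq3\Gamma^{-1}$,

$$[\operatorname{tr}(H_0\Delta)]^2\le\|W^{-1/2}H_0\|_2^2\,\|W^{1/2}\Delta\Pi\|_2^2\lesssim(d+K+L\kappa)m_1.\tag{14}$$

Combining (13) and (14) gives

$$m\gtrsim\frac{\kappa^2}{d+K+L\kappa}\gtrsim\frac{x^2}{d+K+Lx}.\tag{15}$$

*Step 5: comparison with the threshold.* We check that $\eta(d+K+Lx)/x^2$ tends to zero as $c_*\to\infty$, uniformly in the parameters.

The part $K(d+K+Lx)/(L^2x^2)$ is $O(1/c_*)$ by (9). Next, $\sqrt r\le\sqrt{2d}+\sqrt x$ and $\sqrt K\gtrsim L^2$ give $L\sqrt r/x=O(c_*^{-1/2})$. Since $K\le Lx$, this handles $\sqrt r(K+Lx)/x^2$.

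It remains to bound $d\sqrt r/x^2$.

- If $n_{\rm H}=d^{2/3}\rho^{-8/3}$, then $x^2\ge c_*^{3/2}d\sqrt n$, and we use $r\le2n$.
- Otherwise $x\ge c_*d^{3/4}$, and we use $r\le2d+x$.

In both cases the ratio is $O(c_*^{-3/2})$.

Choose the threshold so that Step 3, (12) and Chebyshev's inequality give conditional null error at most $0.1$. Then choose $c_*$ so large that (15) and (12) give conditional alternative error at most $0.1$. Bad pilots add at most $0.05$.

Finally, Markov's inequality shows that $\lceil800n\rceil$ samples per domain supply all four batches with probability at least $0.99$. The total error is below $1/3$. Taking equality in (9) and using $L\asymp\log(2K)$ proves the theorem. ∎
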